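# The Value of an Extra Gaussian in Wide Neural Networks: From Exact Rates to an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite stochastic neural network can be approximated to any accuracy by a mixture of Gaussian processes, and a wide one is already close to a single Gaussian process. We ask how much the additional components gain. We consider networks of fixed depth and width $n$ with the standard Gaussian prior, and the smallest 2-Wasserstein error of a mixture of $M$ Gaussian processes with arbitrary means and kernels. At one input, this error is asymptotic to an explicit constant times $n^{-M}$, and the optimal mixture is asymptotically unique. At $D$ inputs, an exponent of order $M^{1/D}$ is attainable, and this order is optimal for generic shallow networks. On a ball in $\mathbb R^d$, the error for ReLU networks of any depth is at least $c\,n^{-3/(2d)}M^{-C/n}$. For $d\ge4$, it follows that no mixture of $e^{O(n)}$ Gaussian processes improves on the infinite-width limit by more than a constant factor.

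## 1. Introduction

There are two ways to replace a stochastic neural network (SNN) by a Gaussian model. The first lets the width $n$ grow and uses the limiting Gaussian process (GP) (Neal, 1996). On a fixed finite set of inputs, its error is of order $1/n$. The second, due to Adams et al. (2026), keeps the network fixed and uses a Gaussian mixture model (GMM). They quantize each hidden layer, certify the error in the 2-Wasserstein distance, and show that it vanishes as the number $M$ of components grows.

Their sufficient number of components is exponential in the width in the worst case. Yet small mixtures are accurate in their experiments, and they leave compact sets of inputs for future work. This suggests treating width and mixture size as two resources for the same task: *how much closer to a wide network can $M$ Gaussian processes get than one?*

The answer depends sharply on how many inputs are observed jointly. Our main contributions are the following.

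- **One input.** Each component gains exactly one power of the width. We find the constant in the rate $n^{-M}$ and the asymptotic form of every mixture that attains this rate (Theorem 2).
- **$D$ inputs.** An exponent of order $M^{1/D}$ is attainable, and order $D^2$ components suffice to beat the rate $1/n$. Both orders are optimal for generic shallow networks (Theorem 6).
- **A ball of inputs.** For ReLU networks of any depth, even $e^{O(n)}$ components leave an error of order at least $n^{-3/(2d)}$ (Theorem 8). For $d\ge4$, one GP already achieves this rate.

All lower bounds hold for arbitrary GMMs, however they are constructed.

### 1.1 Related Works

For a single GP on finitely many inputs, Basteri and Trevisan (2024) proved the Wasserstein rate $n^{-1/2}$. The optimal rate $1/n$ was obtained by Favaro et al. (2025), Trevisan (2023), and Celli and Peccati (2025). Edgeworth expansions give faster rates in total variation: $n^{-2}$ in Nica and Ortmann (2026), and $n^{-m}$ for every $m$ in Celli (2026). We use the same expansion in the conditional covariance. Their approximants, however, are signed measures, and Celli's lower bounds concern one prescribed expansion. Our approximants are GMMs, and our lower bounds cover the whole class.

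In function space, rates for a single GP were given by Eldan et al. (2021), Klukowski (2022), Favaro et al. (2025), and Wiederhold et al. (2026), among others. We know of no earlier lower bound for mixtures in this setting.

Quadrature is a classical way to compress a Gaussian mixture (Wu and Verdú, 2010). Ma et al. (2024) determine the best approximation of location mixtures and point out that lower bounds for location-scale mixtures are missing. Theorem 2 gives such a bound in a different regime, where $M$ is fixed and the mixing law concentrates. Its proof builds on a zero count of Kalai et al. (2010). The parameter count in Theorem 6 follows the moment-variety viewpoint of Améndola et al. (2016). The test functions in Theorem 8 are windowed ridgelets (Candès, 1999).

## 2. Notation

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^d$, and $\hat F$ for the Fourier transform. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the $L^2$ norm of a function. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$. The monic Hermite polynomials for $\mathcal N(0,1)$ are $\mathrm{He}_j$. Positive constants $c,C$ may change between lines and never depend on $n$.

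## 3. Preliminaries

### 3.1 Gaussian Mixtures and Their Moments

On $\mathbb R^D$ or $L^2(B)$, let $\mathcal G_M$ be the set of mixtures of at most $M$ Gaussian measures. Means and covariances are unrestricted, and covariances may be singular. We use three known facts.

**(F1)** A nonzero linear combination of $N$ univariate Gaussian densities with distinct variances has at most $2N-2$ zeros (Kalai et al., 2010). Hence any combination of $N$ Gaussian densities changes sign at most $2N-2$ times, and so does any pointwise limit of such combinations.

**(F2)** The expectations of $N$ integrable functions, one of which is the constant $1$, are reproduced by a probability measure with at most $N$ atoms (Richter, 1957).

**(F3)** Let $\mathcal S\subset(0,1)\times\mathbb R^m$ be bounded and semialgebraic, with a nonempty fibre over each point of $(0,1)$. Then there are an integer $e\ge1$ and a map $\gamma$, analytic near $0$, such that $(y^e,\gamma(y))\in\mathcal S$ for all small $y>0$. This combines semialgebraic choice with Puiseux's theorem (Bochnak et al., 1998).

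### 3.2 Wasserstein Distance

The distance $\mathbb W_2(p,q)$ is the least root-mean-square distance between $X\sim p$ and $Y\sim q$ over all couplings. Suppose that two densities with finite second moments satisfy $p,q\ge\omega>0$ and $p-q=\operatorname{div}J$. The formula of Benamou and Brenier (2000), applied to the linear interpolation between them, gives
$$\mathbb W_2^2(p,q)\le\int |J|^2/\omega .\tag{1}$$

## 4. Problem Formulation

### 4.1 Stochastic Neural Networks

For $x\in\mathbb R^d$, consider a network with $K$ hidden layers of width $n$ and a scalar output:
$$z_1=W_0x+b_0,\qquad z_{k+1}=W_k\sigma(z_k)+b_k\quad(1\le k\le K),\qquad f_n(x)=z_{K+1}.$$
The activation $\sigma$ is Lipschitz and nonconstant. All parameters are independent centred Gaussians. Biases have variance $c_b>0$, entries of $W_0$ have variance $c_w>0$, and the other weights have variance $c_w/n$.

The infinite-width limits of the layers are centred GPs $g_1,\dots,g_{K+1}$. The kernel of $g_1$ is $c_b+c_w\,x\cdot y$, and that of $g_{k+1}$ is $c_b+c_w\mathbb E[\sigma(g_k(x))\sigma(g_k(y))]$.

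For a set $\mathcal X$ of $D$ inputs, let $\Sigma_k$ be the covariance of $g_k(\mathcal X)$. Call $\mathcal X$ *nondegenerate* if $\Sigma_2,\dots,\Sigma_{K+1}$ are invertible. Given the hidden layers, $f_n(\mathcal X)$ is a centred Gaussian vector, whose random covariance we denote by $S_n$.

For a single input $x$, take $Z\sim\mathcal N(0,1)$ and $T(v)=c_b+c_w\mathbb E\,\sigma(\sqrt vZ)^2$. Starting from $v_1=c_b+c_w|x|^2$ and $\tau_1=0$, define
$$v_{k+1}=T(v_k),\qquad \tau_{k+1}^2=T'(v_k)^2\tau_k^2+c_w^2\operatorname{Var}\big(\sigma(\sqrt{v_k}Z)^2\big).$$
Set $v=v_{K+1}$ and $\tau=\tau_{K+1}>0$. The next lemma is standard (see Hanin, 2024). Appendix B.1 recalls the argument.

**Lemma 1.** *If $\mathcal X$ is nondegenerate, every moment of $\sqrt n\,\|S_n-\Sigma_{K+1}\|$ is bounded in $n$. For a single input, $\sqrt n(S_n-v)$ converges in law to $\mathcal N(0,\tau^2)$.*

### 4.2 Problem Statement

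Let $p_n$ be the law of $f_n(\mathcal X)$ in $\mathbb R^D$ when $\mathcal X$ is finite, and the law of $f_n$ in $L^2(B)$ when $\mathcal X=B$.

**Problem 1.** *Determine how*
$$\mathcal E_{n,M}(\mathcal X)=\inf_{q\in\mathcal G_M}\mathbb W_2(p_n,q)$$
*decays with the width $n$, as a function of the mixture size $M$.*

#### Approach Outline

On finite sets, we replace the law of $S_n$ by a discrete law with the same relevant moments. For the lower bounds, we show that any accurate mixture must match moments too, and we limit how many it can match. On the ball, we use the locations of the first-layer ReLU kinks. One Gaussian component can account for only $O(n)$ possible locations, whereas the network chooses among exponentially many sets of them. All proofs are in the appendices.

## 5. Optimal Mixtures at a Single Input Point

Let $y_1,\dots,y_M$ and $w_1,\dots,w_M$ be the nodes and weights of the $M$-point Gauss quadrature rule for $\mathcal N(0,1)$.

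**Theorem 2.** *For every input $x$ and every fixed $M\ge1$, as $n\to\infty$,*
$$\mathcal E_{n,M}(\{x\})=(1+o(1))\,A_M\sqrt v\,\Big(\frac{\tau^2}{v^2n}\Big)^{M},\qquad A_M=\frac{M!\,\sqrt{(4M-1)!}}{4^M\,(2M)!}.$$
*Moreover, let $q_n\in\mathcal G_M$ satisfy $\mathbb W_2(p_n,q_n)=O(n^{-M})$. After relabelling, the $j$-th component of $q_n$ has weight $w_j+o(1)$, mean $o(n^{-1/4})$, and variance $v+(\tau y_j+o(1))/\sqrt n$.*

The upper bound comes from Gauss quadrature for a truncation of $S_n$. The difficulty in the lower bound is that a general mixture may contain distant components whose moments cancel. The next proposition rules out cancellation between different scales.

For $\theta=(a,s)\in\mathbb R^2$, put $[\theta]=\max(|a|,|s|^{1/2})$. Define polynomials $h_j$ by $e^{at+st^2/2}=\sum_jh_j(\theta)t^j/j!$. Then $h_j(a,s)$ is the mean of $\mathrm{He}_j$ under $\mathcal N(a,1+s)$, and $h_j(\lambda a,\lambda^2s)=\lambda^jh_j(a,s)$. Fix $N$. For a signed measure $\mu$ on $\mathbb R^2$ with at most $N$ atoms, set
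$$H_j(\mu)=\int h_j\,d\mu,\qquad \|\mu\|_R=\max_{0\le j\le2N-2}R^{2N-2-j}|H_j(\mu)|.$$

**Proposition 3.** *(i) If $\|\mu\|_1=0$, then $\mu=0$.*

*(ii) Let $0<r<1/2$ and $R>0$. Suppose $\mu=\mu'+\mu''$, where $\mu'$ is supported in $\{[\theta]\le rR\}$ and $\mu''$ in $\{2rR\le[\theta]\le R\}$. Then $\|\mu'\|_R\le C\|\mu\|_R$, with $C$ depending only on $N$ and $r$.*

**Example 4.** For ReLU with $c_w=2$, we have $v_{k+1}=c_b+v_k$ and $\tau^2=5\sum_{k\le K}v_k^2$. Thus $\tau^2/v^2$ is close to $5K$ when the biases are small. The leading relative errors of one, two and three Gaussians are then about $0.31\,(5K/n)$, $0.37\,(5K/n)^2$ and $0.82\,(5K/n)^3$.

**Remark 5.** The certificates of Adams et al. (2026) couple each conditional Gaussian of the network to a component of the mixture. Such couplings cannot detect this gain. If the components have variances $u_j$, the squared cost is at least $\mathbb E\min_j(\sqrt{S_n}-\sqrt{u_j})^2$. By Lemma 1, this is at least $c/n$ for fixed $M$ and large $n$.

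## 6. Optimal Mixtures for Sets of Input Points

Let
$$N_D(k)=\sum_{j=0}^k\binom{2j+D-1}{D-1}$$
be the number of monomials in $D$ variables of even degree at most $2k$. Let $\mathrm{Lip}$ be the Banach space of Lipschitz functions on $\mathbb R$, normed by $|\sigma(0)|$ plus the Lipschitz constant.

**Theorem 6.** *(a) Let $\mathcal X$ be nondegenerate, with $D$ points. At any depth,*
$$M>N_D(k)\implies\mathcal E_{n,M}(\mathcal X)=O(n^{-(k+1)/2}).$$
*Also, $M>D(D+1)/2$ implies $\mathcal E_{n,M}(\mathcal X)=O(n^{-3/2})$.*

*(b) Let $K=1$. For Lebesgue-almost every $\mathcal X\in(\mathbb R^d)^D$, there is a dense $G_\delta$ set of activations in $\mathrm{Lip}$ for which $\mathcal X$ is nondegenerate and, for all $k\ge2$ and $M\ge1$,*
$$M\binom{D+2}{2}<N_D(k)-N_D(1)\implies\liminf_{n\to\infty}n^{k-1}\mathcal E_{n,M}(\mathcal X)>0.$$

Part (a) uses that the output law depends on $S_n$ only through the expectations of $(t^\top S_nt)^j$. Matching them takes order $k^D$ conditions, although $S_n$ has $D(D+1)/2$ coordinates. Part (b) shows that the cumulants of a generic network satisfy none of the algebraic relations forced on a small mixture.

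Since $N_D(k)\sim(2k)^D/(2\,D!)$ and $N_D(2)-N_D(1)=\binom{D+3}4$, we obtain the following.

**Corollary 7 (of Theorem 6).** *In the setting of part (b), every limit point in $n$ of $\log(1/\mathcal E_{n,M})/\log n$ lies between*
$$\big(\tfrac14-o(1)\big)(2\,D!\,M)^{1/D}\quad\text{and}\quad\big(\tfrac12+o(1)\big)\big((D+2)!\,M\big)^{1/D},$$
*where $o(1)$ refers to $M\to\infty$. The least $M$ with $\mathcal E_{n,M}=o(1/n)$ lies between $D(D+3)/12$ and $D(D+1)/2+1$.*

## 7. An Exponential Barrier on a Ball of Input Points

On a nondegenerate finite set, every polynomial rate is attained with a number of components independent of $n$. This fails on the ball.

**Theorem 8.** *Let $\sigma$ be ReLU. There are $c,C>0$, depending only on $d,K,c_w,c_b$, such that for all $n,M\ge1$,*
$$\mathcal E_{n,M}(B)\ \ge\ c\,n^{-3/(2d)}\,M^{-C/n}.$$

The proof constructs a random test function that is correlated with the network but only weakly correlated with the mixture, under any accurate coupling. To compare the bound with the infinite-width limit, we need an auxiliary estimate for a single Gaussian. We prove it for completeness, using the layerwise scheme of Basteri and Trevisan (2024).

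**Proposition 9.** *For ReLU and $d\ge4$, the laws of $f_n$ and $g_{K+1}$ in $L^2(B)$ are within $Cn^{-3/(2d)}$ in $\mathbb W_2$.*

**Corollary 10 (of Theorem 8).** *For ReLU, $d\ge4$ and any $A>0$, there is $c_A>0$ such that every mixture $q$ of at most $e^{An}$ GPs satisfies*
$$\mathbb W_2(p_n,q)\ge c_A\,\mathbb W_2\big(p_n,\operatorname{law}(g_{K+1})\big).$$

**Remark 11.** For $K=1$, the threshold for $\log M$ is right up to a factor $\log n$. Quantizing each first-layer parameter to $Q$ levels gives $Q^{(d+1)n}$ components and error $O(1/Q)$.

The barrier also applies to large finite sets. Piecewise constant interpolation from a cubic grid of $D$ points covering $B$ preserves GMMs, and it changes $f_n$ by $O(D^{-1/d})$ in root mean square. Hence such a grid satisfies $D^{-1/2}\mathcal E_{n,M}(\mathcal X)\ge c_An^{-3/(2d)}$ whenever $M\le e^{An}$ and $D\ge C_An^{3/2}$.

## 8. Conclusion

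An extra Gaussian component gains a full power of the width at one input. The gain diminishes as inputs are added. For ReLU networks on a ball of dimension at least four, exponentially many components gain only a constant factor.

Our results concern the standard prior at fixed depth and do not cover trained networks. The lower bound in Theorem 6 holds for generic shallow networks, and we have not proved it for a named activation such as ReLU. For $d\le3$, Theorem 8 holds, but we do not determine the exact rate.

## Appendix A. Properties of the Wasserstein Distance

**Lemma 12 (Matching Moments Implies Closeness).** *Let $m\ge1$. Let $\Delta,\Delta'$ be random symmetric $D\times D$ matrices, depending on $n$, of norm at most $n^{-1/4}$. Suppose that $\mathbb E(t^\top\Delta t)^j=\mathbb E(t^\top\Delta't)^j$ for all $t$ and all $j<m$. Put*
$$w=\mathbb W_2\big(\mathbb E\,\mathcal N(0,I+\Delta),\mathbb E\,\mathcal N(0,I+\Delta')\big),\qquad\rho_j=\mathbb E\|\Delta\|^j+\mathbb E\|\Delta'\|^j.$$
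*Then $w\le C\rho_m$ for large $n$. If $D=1$, then also*
$$w\le(1+o(1))\frac{\sqrt{(2m-1)!}}{2^m\,m!}\,\big|\mathbb E\Delta^m-\mathbb E\Delta'^m\big|+C\rho_{m+1}.$$

*Proof.* Put $\mathcal L_\Delta=\frac12\nabla^\top\Delta\nabla$, so that $\partial_s\phi_{I+s\Delta}=\mathcal L_\Delta\phi_{I+s\Delta}$. Taylor's formula gives
$$\phi_{I+\Delta}=\sum_{j<m}\frac{\mathcal L_\Delta^j\phi_I}{j!}+\operatorname{div}J_\Delta,\qquad J_\Delta=\int_0^1\frac{(1-s)^{m-1}}{2(m-1)!}\,\Delta\nabla\mathcal L_\Delta^{m-1}\phi_{I+s\Delta}\,ds.$$
For large $n$, we have $|J_\Delta(x)|\le C\|\Delta\|^me^{-2|x|^2/5}$. The terms with $j<m$ have the same expectation for $\Delta$ and $\Delta'$. With $\eta=n^{-1/4}$, both mixture densities are at least
$$\omega_n(x)=(2\pi(1+\eta))^{-D/2}e^{-|x|^2/(2-2\eta)}\ge c\,e^{-3|x|^2/5}.$$
Now (1), with $J=\mathbb EJ_\Delta-\mathbb EJ_{\Delta'}$, gives the first claim.

For $D=1$, expand one order further. The main term of $J$ becomes $(\mathbb E\Delta^m-\mathbb E\Delta'^m)\phi_1^{(2m-1)}/(2^mm!)$. By dominated convergence, $\int(\phi_1^{(2m-1)})^2/\omega_n\to(2m-1)!$. ∎

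**Lemma 13 (Closeness Implies Matching Moments).** *Let $p_n$ be laws on $\mathbb R^D$ with each moment bounded in $n$. Let $q_n\in\mathcal G_M$ satisfy $\mathbb W_2(p_n,q_n)\le\delta_n$, where $0<\delta_n\to0$. Fix $k\ge1$ and $0<\eta\le1/k$. Form $q_n'\in\mathcal G_M$ by replacing every component whose root-mean-square norm exceeds $\delta_n^{-\eta}$ with a point mass at $0$. Then $q_n'$ has bounded moments of order $2k$, and its moments of order at most $k$ are within $C\delta_n$ of those of $p_n$.*

*Proof.* Couple $X\sim p_n$ and $Y\sim q_n$ optimally, and let $J$ be the component label of $Y$. Let $\pi_j$ and $R_j$ be the weight and root-mean-square norm of component $j$. Define
$$e(R)=\mathbb E[|Y|^2;R_J>R]=\sum_{R_j>R}\pi_jR_j^2\ \ge\ R^2\,\mathbb P(R_J>R).$$
Then
$$e(R)\le2\delta_n^2+2\mathbb E[|X|^2;R_J>R]\le2\delta_n^2+\tfrac12e(R)+2\mathbb E[|X|^2;|X|>R/2].$$
Thus $e(R)\le4\delta_n^2+C_lR^{-l}$ for every $l>0$. Taking $R=\delta_n^{-\eta}$ shows that $Y'=Y\mathbf 1\{R_J\le\delta_n^{-\eta}\}\sim q_n'$ satisfies $\mathbb E|X-Y'|^2\le C\delta_n^2$.

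Each retained component satisfies $\pi_jR_j^{2k}\le R_j^{2k-2}e(R_j/2)\le C$. Gaussian moment bounds give $\mathbb E|Y'|^{2k}\le C$. Finally, a monomial $P$ of degree at most $k$ satisfies $|P(X)-P(Y')|\le C|X-Y'|(1+|X|+|Y'|)^{k-1}$. The Cauchy–Schwarz inequality finishes the proof. ∎

The last lemma is a form of the comparison between the Bures distance and the Bures $\chi^2$-divergence, familiar from quantum information theory.

**Lemma 14 (Centred Gaussians).** *For covariance operators $P,Q$ on a separable Hilbert space,*
$$\mathbb W_2^2(\mathcal N(0,P),\mathcal N(0,Q))\le\sup_V\big\{2\operatorname{tr}((P-Q)V)-\operatorname{tr}(QV^2)\big\},$$
*where $V$ ranges over symmetric operators of finite rank.*

*Proof.* For invertible matrices, let $G\succ0$ be the optimal transport map, so that $P=GQG$. Take $V=G-I$. The squared distance is $\operatorname{tr}(QV^2)$, and
$$\operatorname{tr}((P-Q)V)=\operatorname{tr}(QV^2(G+I))\ge\operatorname{tr}(QV^2).$$
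In general, compress $P$ and $Q$ to finite-dimensional subspaces, add $\epsilon I$ to both, and pass to the limit. Neither operation increases the supremum. ∎

## Appendix B. Proofs

### B.1 Proof of the Result in Section 4

#### Proof of Lemma 1

Let $S^{(k)}$ be the conditional covariance on $\mathcal X$ of one coordinate of $z_k$, so that $S^{(1)}=\Sigma_1$. Extend $T$ to matrices by $T(S^{(k)})=\mathbb E[S^{(k+1)}\mid S^{(k)}]$.

Given $S^{(k)}$, the difference $S^{(k+1)}-T(S^{(k)})$ is an average of $n$ independent centred matrices. Their $L^r$ norms are at most $C_r(1+\|S^{(k)}\|)$. By the Marcinkiewicz–Zygmund inequality, the average obeys such a bound with an extra factor $n^{-1/2}$.

The map $T$ grows linearly and is smooth at invertible matrices. Hence $\|T(S)-T(\Sigma_k)\|\le C\|S-\Sigma_k\|$ for $k\ge2$, and the moment bounds follow by induction. For $D=1$, apply Lyapunov's central limit theorem conditionally to the average, and the delta method to $T(S^{(k)})$. This gives the recursion for $\tau_k^2$. ∎

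In B.2 and in the proof of Theorem 6(a), we change output coordinates so that $\Sigma_{K+1}=I$. This changes $\mathbb W_2$ by a bounded factor, which is exactly $v^{-1/2}$ when $D=1$. We then set
$$\Delta=(S_n-I)\,\mathbf 1\{\|S_n-I\|\le n^{-1/4}\}.$$
By Lemma 1, replacing $S_n$ with $I+\Delta$ changes $p_n$ by $O(n^{-A})$ for every $A$, both in $\mathbb W_2$ and in each moment.

### B.2 Proofs of the Results in Section 5

#### Proof of Proposition 3

By homogeneity, we may assume that $R=1$ and that all atoms satisfy $[\theta]\le1$. Put
$$F_\mu(x)=\int\phi_{2+s}(x-a)\,d\mu(a,s).$$
The moments of $F_\mu$ of order at most $2N-2$ are related to $H_0(\mu),\dots,H_{2N-2}(\mu)$ by a fixed invertible triangular matrix.

We use two observations. First, a nonzero continuous, rapidly decaying function with at most $2N-2$ sign changes has a nonzero moment of order at most $2N-2$. To see this, integrate it against a polynomial with the same sign changes. Second, distinct Gaussian densities are linearly independent over the polynomials, as comparing their decay at $+\infty$ shows. Together with (F1), these observations prove (i).

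Suppose that (ii) fails. By scaling, we may restrict the weights to $[-1,1]$. For some fixed numbers of inner and outer atoms, the semialgebraic condition $\|\mu\|_1<y\|\mu'\|_1$ then has a solution for every $y\in(0,1)$. By (F3), there are weights and atoms, analytic in $y$ near $0$, such that
$$\|\mu_y\|_1<y^e\|\mu'_y\|_1\qquad\text{for small }y>0.\tag{2}$$

Expand $F_{\mu'_y}$ and $F_{\mu''_y}$ in powers of $y$. The expansions hold pointwise and in each moment, since the means are bounded and the variances stay in $[1,3]$. Let $l$ be the first order at which either expansion has a nonzero coefficient. It is finite by (2). Call the two coefficients of this order $G'$ and $G''$.

Each of $G',G''$ is a sum of polynomials times Gaussian densities, whose parameters are limits of the corresponding atoms. Inner limits have $[\theta]\le r$, and outer limits have $[\theta]\ge2r$. The second observation therefore gives $G'+G''\neq0$.

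By (F1), the function $G'+G''=\lim_{y\downarrow0}y^{-l}F_{\mu_y}$ has at most $2N-2$ sign changes. The first observation gives $\|\mu_y\|_1\ge cy^l$. Since $\|\mu_y'\|_1=O(y^l)$, this contradicts (2). ∎

#### Proof of Theorem 2

Put $\varepsilon=\tau/(v\sqrt n)$. In the normalized coordinates, we must show that the optimal error is $(A_M+o(1))\varepsilon^{2M}$.

*Upper bound.* All moments of $\Delta/\varepsilon$ converge to those of $\mathcal N(0,1)$. For large $n$, its law therefore has an $M$-point Gauss rule, whose nodes and weights converge to $y_j$ and $w_j$. Let $\Delta'/\varepsilon$ be distributed according to this rule.

The rule is exact through degree $2M-1$. Its error in degree $2M$ is the squared norm of the $M$-th monic orthogonal polynomial, which tends to $M!$. Hence
$$\mathbb E\Delta^{2M}-\mathbb E\Delta'^{2M}=(M!+o(1))\varepsilon^{2M}.\tag{3}$$
Lemma 12 with $m=2M$ gives the upper bound.

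*Form of accurate mixtures.* Let $\mathbb W_2(p_n,q_n)\le\delta_n=C\varepsilon^{2M}$. Apply Lemma 13 with $k=4M$ and $\eta=1/(16M^2)$. Write
$$q_n'=\int\mathcal N(\sqrt\varepsilon\,a,\,1+\varepsilon s)\,d\nu_n(a,s),$$
where $\nu_n$ has $M$ atoms, possibly with zero weights. Let $\nu_n^*$ be the law of $(0,\Delta'/\varepsilon)$, and put $\mu_n=\nu_n-\nu_n^*$ and $N=2M$.

Lemma 13 and exactness of the Gauss rule give
$$|H_j(\mu_n)|\le C\varepsilon^{2M-j/2}\qquad(0\le j\le4M-2).$$
All atoms satisfy $[\theta]\le\bar R=C\varepsilon^{-1/2-1/(8M)}$. Consequently,
$$\|\mu_n\|_{\bar R}\le C\max_{j\le4M-2}\varepsilon\,(\bar R\sqrt\varepsilon)^{4M-2-j}\le C\sqrt\varepsilon.$$

Let $R_n$ be the maximum of $1$ and the values $[\theta]$ of all atoms. Since $\|\cdot\|_R$ is nondecreasing in $R$, we have $\|\mu_n\|_{R_n}\to0$. Work along an arbitrary subsequence. If $R_n$ is unbounded, refine the subsequence so that $R_n\to\infty$ and every ratio $[\theta]/R_n$ converges. Delete the atoms whose ratio has a positive limit.

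At least one atom is deleted. None belongs to $\nu_n^*$, whose atoms are bounded. By Proposition 3(ii), the remaining measure still has $\|\cdot\|_{R_n}\to0$. This stays true when we decrease $R_n$ to fit the remaining atoms.

After at most $M$ repetitions, all remaining atoms are bounded, and the remaining measure has $\|\cdot\|_1\to0$. Take a convergent subsequence. By Proposition 3(i), the remaining part of $\nu_n$ converges to $\sum_jw_j\delta_{(0,y_j)}$. This limit has $M$ distinct atoms of positive weight, so no atom was deleted.

A component replaced in Lemma 13 would have $s=-1/\varepsilon$, which is unbounded. Thus $q_n'=q_n$ for large $n$. The subsequence was arbitrary, so the second statement of the theorem follows.

*Lower bound.* Apply the preceding step to mixtures within $o(\varepsilon^{2M})$ of the infimum. Convergence of their atoms and weights gives $H_{4M}(\nu_n-\nu_n^*)\to0$. Since $h_{4M}(0,s)=(4M-1)!!\,s^{2M}$, equation (3) yields
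$$\int\mathrm{He}_{4M}\,d(p_n-q_n)=(4M-1)!!\,(M!+o(1))\,\varepsilon^{2M}.$$
For an optimal coupling $(X,Y)$, the left side is at most
$$\mathbb W_2(p_n,q_n)\,\Big(\mathbb E\Big|\int_0^1\mathrm{He}_{4M}'(X+s(Y-X))\,ds\Big|^2\Big)^{1/2}.$$
Here $X$ converges in law to $\mathcal N(0,1)$, $X-Y\to0$ in probability, and both variables have bounded moments of order $8M$. By uniform integrability, the last factor tends to $4M\sqrt{(4M-1)!}$. The identity $(4M-1)!!=(4M)!/(4^M(2M)!)$ now gives the constant $A_M$. ∎

### B.3 Proofs of the Results in Section 6

#### Proof of Theorem 6(a)

Apply (F2) to the function $\|\Delta\|^{k+1}$ and to the $N_D(k)$ coefficients of the polynomials $(t^\top\Delta t)^j$, $0\le j\le k$. This gives a random matrix $\Delta'$ with at most $N_D(k)+1$ values and the same expectations. Lemmas 1 and 12, with $m=k+1$, prove the first claim.

For the second claim, the symmetric matrices form a Euclidean space of dimension $m_0=D(D+1)/2$. Let $U$ be uniform on the $m_0+1$ vertices of a regular simplex in this space, with mean zero and identity covariance. Then $\Delta'=\mathbb E\Delta+\operatorname{Cov}(\Delta)^{1/2}U$ has the same first two moments as $\Delta$, and its norm is $O(n^{-1/2})$. Apply Lemma 12 with $m=3$. ∎

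#### Proof of Theorem 6(b)

Let $g=g_1(\mathcal X)$. Its covariance $G$ has entries $c_b+c_wx_a\cdot x_b$. Outside countably many zero sets of nonzero polynomials in the inputs, the following hold: the diagonal entries of $G$ are distinct, and the entries of each row are linearly independent over $\mathbb Q$. Fix such an $\mathcal X$.

*The cumulants fill an open set.* For a multi-index $\alpha\ne0$, put $m_\alpha(\sigma)=\mathbb E\prod_a\sigma(g_a)^{\alpha_a}$. At $\sigma=\exp$, its derivative in a direction $h\in C_c^\infty(\mathbb R)$ is
$$\sum_a\alpha_a\,\mathbb E\big[h(g_a)e^{(\alpha-e_a)\cdot g}\big].$$
This is the integral of $h$ against a positive combination of the Gaussians
$$\mathcal N\big((G(\alpha-e_a))_a,\,G_{aa}\big),\qquad\alpha_a\ge1.$$
By the choice of $\mathcal X$, different pairs $(\alpha,a)$ give different Gaussians. The derivatives are therefore linearly independent.

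Hence any finite family of the $m_\alpha$ has a nonzero Jacobian determinant in suitable directions. By dominated convergence, the determinant stays nonzero at the Lipschitz function $\min(e^z,R)$ for large $R$. So the image of $\mathrm{Lip}$ under this family contains an open set.

Let $\kappa_\alpha(\sigma)$ be the cumulants of $A\,\sigma(g)$, where $A\sim\mathcal N(0,c_w)$ is independent of $g$. The even cumulants are obtained from the even $m_\alpha$ by an invertible triangular polynomial map. Put
$$\mathcal I=\{\alpha:|\alpha|\in\{4,6,\dots,2k\}\},\qquad|\mathcal I|=N_D(k)-N_D(1).$$
The vectors $\kappa(\sigma)=(\kappa_\alpha(\sigma))_{\alpha\in\mathcal I}$ thus cover an open set.

*Small mixtures force a relation.* Consider the map
$$(\lambda,q)\mapsto\big(\lambda^{|\alpha|/2-1}\kappa_\alpha(q)\big)_{\alpha\in\mathcal I},\qquad\lambda\in\mathbb R,\quad q\in\mathcal G_M,$$
where $\kappa_\alpha(q)$ are the cumulants of $q$. It is polynomial in $\lambda$, the $M-1$ free weights, the means and the covariances. These are $M\binom{D+2}2$ variables in total. If this number is less than $|\mathcal I|$, some nonzero polynomial $\Pi$ vanishes on the image.

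Suppose $\mathcal E_{n,M}=o(n^{1-k})$ along a subsequence. Lemma 13 gives $q_n'\in\mathcal G_M$ whose moments through order $2k$ are within $o(n^{1-k})$ of those of $p_n$. The same then holds for cumulants. For $\alpha\in\mathcal I$, independence of the neurons gives $\kappa_\alpha(p_n)=n^{1-|\alpha|/2}\kappa_\alpha(\sigma)$. Therefore $n^{|\alpha|/2-1}\kappa_\alpha(q_n')\to\kappa_\alpha(\sigma)$, and so $\Pi(\kappa(\sigma))=0$.

The function $\sigma\mapsto\Pi(\kappa(\sigma))$ is continuous, polynomial along lines, and not identically zero. It is thus nonzero on an open dense set. The same argument applies to $\det\Sigma_2$. Intersect these sets over all $k$ and $M$, and apply Baire's theorem. ∎

### B.4 Proofs of the Results in Section 7

Here $\sigma$ is ReLU, and constants are also independent of $M$. Write $\Lambda_hF(x)=F(x+h)-2F(x)+F(x-h)$. For any function $z$, with $U_x=z(x+h)-z(x)$,
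$$|\Lambda_h\sigma(z)(x)|\le|\Lambda_hz(x)|+|U_x|\,\mathbf 1\{|z(x)|\le|U_x|\}.\tag{4}$$
Indeed, $z(x-h)=z(x)-U_x+\Lambda_hz(x)$, and $\sigma(z+U)-2\sigma(z)+\sigma(z-U)=(|U|-|z|)_+$.

**Lemma 15.** *Let $(U,Z)$ be a centred Gaussian vector in $\mathbb R^m\times\mathbb R^m$, and put $s^2=\mathbb E|U|^2$. Then*
$$\mathbb E\big[|U|^r;|Z|\le|U|\big]\le C_{r,m}\,s^{r+m}(\det\operatorname{Cov}Z)^{-1/2}.$$

*Proof.* Assume $s>0$. The integrand is at most $Cs^re^{|U|^2/(4s^2)}e^{-|Z|^2/(8s^2)}$. The weight $e^{|U|^2/(4s^2)}$ has mean at most $\sqrt2$. Tilting by it gives a centred Gaussian law with larger covariance. Under this law, the density of $Z$ is at most $(\det\operatorname{Cov}Z)^{-1/2}$. Integrating $e^{-|z|^2/(8s^2)}$ gives the claim. ∎

#### Proof of Theorem 8

Let $L$ be a large frequency, to be chosen in Step 4. Fix a smooth $\chi$, supported in $B$, with $0\le\chi\le1$ and $\chi=1$ on $\frac34B$.

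*Step 1: smoothness of the network.* Let $z$ be a coordinate of $z_k$, let $x$ range over a bounded set, and let $|h|\le1$. Given the earlier layers, $z$ is a centred GP with variance at least $c_b$. Induction and Minkowski's inequality give $\mathbb E|z(x)|^r\le C_r$ and $\mathbb E|U_x|^r\le C_r|h|^r$.

Apply Lemma 15 conditionally, with $m=1$ and $r=2$. It shows that the last term of (4) has second moment $O(|h|^3)$. Also $\Lambda_hz_1=0$ and, coordinatewise, $\mathbb E|\Lambda_hz_{k+1}|^2=c_w\mathbb E|\Lambda_h\sigma(z_k)|^2$. By induction, $\mathbb E|\Lambda_hf_n(x)|^2\le C|h|^3$.

The product rule for differences now gives $\mathbb E\|\Lambda_h(\chi f_n)\|^2\le C|h|^3$. By Plancherel's identity and averaging over $|h|\le1/L$,
$$\mathbb E\int\min(|\omega|/L,1)^4\,|\widehat{\chi f_n}(\omega)|^2\,d\omega\le CL^{-3}.\tag{5}$$

*Step 2: functions that detect kinks.* Let $\varphi$ be the $d$-th derivative of a function in $C_c^\infty(\mathbb R)$, with $\varphi(0)=1$. Put $\psi=\varphi''$. Then
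$$\int\sigma(y)\psi(y)\,dy=1,\qquad|\hat\psi(\xi)|^2\le C|\xi|^{d-1}\min(|\xi|,1)^4.$$
For $\theta=(u,t)\in\Theta=\mathbb S^{d-1}\times[-\frac12,\frac12]$, define
$$\psi_\theta(x)=\sqrt L\,\chi(x)\,\psi(L(u\cdot x-t)).$$
Then $\|\psi_\theta\|\le C$. For $F\in L^2(B)$, Plancherel's identity in $t$ and polar coordinates give
$$\begin{aligned}\int_\Theta\langle F,\psi_\theta\rangle^2d\theta&\le\frac CL\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\widehat{\chi F}(\xi u)|^2|\hat\psi(\xi/L)|^2\,d\xi\,du\\&\le\frac C{L^{d}}\int\min(|\omega|/L,1)^4|\widehat{\chi F}(\omega)|^2\,d\omega.\end{aligned}\tag{6}$$

Suppose $(u,t)$ lies within $c_0/L$ of $\theta'=(u',t')\in\Theta$. Substitute $y=L(u'\cdot x-t')$. On $B$ we have $\sigma(u\cdot x-t)=(\sigma(y)+O(c_0))/L$. Hence
$$L^{3/2}\langle\sigma(u\cdot x-t),\psi_{\theta'}\rangle=\int_{\{u'\cdot x=t'\}}\chi\ +\ O(c_0+1/L)\ \ge\ c,\tag{7}$$
once we fix $c_0$ small enough and take $L$ large enough. Partition $\Theta$ into cells of diameter at most $c_0/L$ and measure between $cL^{-d}$ and $CL^{-d}$.

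Now couple the network arbitrarily with $Y\sim q\in\mathcal G_M$, and let $J$ be the component label of $Y$. We shall prove that $\mathbb E\|f_n-Y\|^2\ge cL^{-3}$. We may assume that this expectation is at most $L^{-3}$. Then (5) holds for $Y$ as well.

In each cell $j$, choose a deterministic point $\theta_j$ at which $\mathbb E\langle Y,\psi_\theta\rangle^2$ is at most its average over the cell. Put $Y_j=L^{3/2}\langle Y,\psi_{\theta_j}\rangle$. By (5) and (6),
$$\sum_j\mathbb EY_j^2\le C.\tag{8}$$

*Step 3: a test function correlated with the network.* Write the $i$-th first-layer neuron as $z_{1,i}(x)=r_i(u_i\cdot x-t_i)$, with $r_i>0$ and $|u_i|=1$. The pairs $(u_i,t_i)$ are i.i.d. with a bounded density.

Let $\mathcal I$ be the set of neurons whose pair lies in $\Theta$ and is alone in its cell. Call that cell $j(i)$. If $L^d\ge Cn$, then given any value of neuron $i$ with $(u_i,t_i)\in\Theta$, it belongs to $\mathcal I$ with probability at least $1/2$.

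Let $\beta=W_K\cdots W_1\in\mathbb R^{1\times n}$. It is independent of the first layer. Its entries are centred and uncorrelated, with $\mathbb E\beta_i^2=c_w^K/n$ and $\mathbb E\beta_i^4\le C/n^2$. Moreover,
$$\mathbb E[\beta_if_n(x)\mid W_0,b_0]=2^{1-K}c_w^K\,n^{-1}\sigma(z_{1,i}(x)).\tag{9}$$

To prove (9), condition on the first layer and put $\gamma^k=W_k\cdots W_1e_i$. For $k=1$, we have $\mathbb E[\gamma^1_lz_{2,l}]=c_wn^{-1}\sigma(z_{1,i})$. The law of $(\gamma_l^k,z_{k+1,l})$ is symmetric about the origin, and $\sigma(z)-\sigma(-z)=z$. Therefore
$$\mathbb E[\gamma^{k+1}_1z_{k+2,1}]=\frac{c_w}n\sum_l\mathbb E[\gamma_l^k\sigma(z_{k+1,l})]=\frac{c_w}2\,\mathbb E[\gamma^k_1z_{k+1,1}].$$
Iterating gives (9).

Define $\Psi=\sum_{i\in\mathcal I}\beta_i\psi_{\theta_{j(i)}}$. Orthogonality of the $\beta_i$, together with (7) and (9), gives
$$\mathbb E\|\Psi\|^2\le C,\qquad\mathbb E\langle f_n,\Psi\rangle\ge c_1L^{-3/2}.\tag{10}$$

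*Step 4: the mixture has small correlation.* Fix a small $\eta>0$. Constants in this step do not depend on it. Put
$$v_{jm}=\mathbb E[Y_j^2\mid J=m],\qquad V_m=\sum_jv_{jm},\qquad\mathcal A_m=\{j:v_{jm}>\eta V_m/n\}.$$
The sets $\mathcal A_m$ are deterministic and have at most $n/\eta$ elements. By (8), $\mathbb EV_J\le C$. We split
$$L^{3/2}\langle Y,\Psi\rangle=\sum_{i\in\mathcal I}\beta_iY_{j(i)}$$
according to whether $j(i)\in\mathcal A_J$.

For the cells outside $\mathcal A_J$, we use that the components are Gaussian. This gives $\mathbb E[Y_j^4\mid J=m]\le3v_{jm}^2$, and so
$$\mathbb E\Big[\sum_{j\notin\mathcal A_J}Y_j^4\,\Big|\,J\Big]\le\frac{3\eta V_J^2}{n}.$$
The cells $j(i)$ are distinct and number at most $n$. Hence
$$\mathbb E\sum_{i\in\mathcal I:\,j(i)\notin\mathcal A_J}Y_{j(i)}^2\le\sqrt n\;\mathbb E\Big(\sum_{j\notin\mathcal A_J}Y_j^4\Big)^{1/2}\le C\sqrt\eta.$$
Since $\mathbb E|\beta|^2\le C$, Cauchy–Schwarz bounds the expected contribution of these cells by $C\eta^{1/4}$.

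For the other cells, let $Q_m$ count the neurons whose pair falls in a cell of $\mathcal A_m$, and let $Q=\max_mQ_m$. Each $Q_m$ is binomial, with success probability at most $\rho=C_2n/(\eta L^d)$. Choose $L$ by
$$L^d=C_2\,n\,\eta^{-1}(2M^{1/n})^{1/\eta},\qquad\text{so that}\qquad\rho=(2M^{1/n})^{-1/\eta}.$$
For small $\eta$, this choice meets the earlier requirements on $L$. We have $\mathbb E\rho^{-Q}\le\sum_m\mathbb E\rho^{-Q_m}\le M2^n$. Jensen's inequality gives $\mathbb EQ\le\eta n$. By Hölder's inequality, the expected contribution of these cells is at most
$$\Big(\mathbb E\sum_jY_j^2\Big)^{1/2}\Big(\mathbb E\sum_i\beta_i^4\Big)^{1/4}(\mathbb EQ)^{1/4}\le C\eta^{1/4}.$$

Combining both bounds with (10),
$$\mathbb E\langle f_n-Y,\Psi\rangle\ge(c_1-C\eta^{1/4})L^{-3/2}.$$
Fix $\eta$ so that the bracket is at least $c_1/2$. Cauchy–Schwarz gives $\mathbb E\|f_n-Y\|^2\ge cL^{-3}$. Substituting the value of $L$ proves the theorem. ∎

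#### Proof of Proposition 9

Fix $k\le K$. Let $\xi=\sigma(g_k)\in L^2(B)$ and $\Gamma_k=\mathbb E\,\xi\otimes\xi$. Let $\hat\Gamma_k$ be the empirical version of $\Gamma_k$ from $n$ independent copies. It suffices to prove
$$\mathbb E\,\mathbb W_2^2\big(\mathcal N(0,\hat\Gamma_k),\mathcal N(0,\Gamma_k)\big)\le Cn^{-3/d}.\tag{11}$$
Indeed, let $e_k^2$ be the squared Wasserstein distance between $z_k$ and independent copies of $g_k$, divided by the number of coordinates. Then $e_1=0$. Feeding both through the same next layer and using (11) gives $e_{k+1}\le\sqrt{c_w}\,e_k+Cn^{-3/(2d)}$.

*A lower bound on the covariance.* We have $\sigma(g)=(g+|g|)/2$, and the two terms are uncorrelated for a centred GP $g$. Hence $\Gamma_k\succeq c\Gamma_1$, and the kernel of $g_k$ dominates a multiple of that of $g_1$. In particular,
$$\det\operatorname{Cov}(g_k(x),g_k(y))\ge c|x-y|^2.\tag{12}$$

For $F\in L^2(B)$, put $\Phi_u(t)=\langle F,\sigma(u\cdot x-t)\rangle$. Then $\langle F,\Gamma_1F\rangle\ge c\int\|\Phi_u\|^2_{L^2(-2,2)}du$. The function $\Phi_u''$ is the Radon transform of $F$ and is supported in $[-1,1]$. Thus $\|\Phi_u''\|_{H^{-2}}\le C\|\Phi_u\|_{L^2(-2,2)}$. In Fourier variables, with $s=(d+3)/2$, this gives
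$$\langle F,\Gamma_kF\rangle\ge c\int\frac{|\hat F(\omega)|^2\,d\omega}{(1+|\omega|^2)^2|\omega|^{d-1}}\ge c\|F\|_{H^{-s}}^2.$$
Equivalently, $\Gamma_k\succeq c\,\iota\iota^*$, where $\iota:H^s(\mathbb R^d)\to L^2(B)$ is restriction.

*Regularity.* Let $\tilde\xi=\tilde\chi\,\sigma(g_k)$, where $\tilde\chi\in C_c^\infty$ equals $1$ on $B$. Step 1 above also applies to $g_k$, so $\Lambda_hg_k(x)$ is Gaussian with variance $O(|h|^3)$. Denote the last term of (4), for $z=g_k$, by $\zeta(x)$. Lemma 15 with $m=2$ and $r=4$, together with (12), gives
$$\mathbb E\,\zeta(x)^2\zeta(y)^2\le C|h|^6/|x-y|.$$
This bound is locally integrable, so $\mathbb E\|\Lambda_h\tilde\xi\|^4\le C|h|^6$.

Decompose $\tilde\xi=\sum_{l\ge0}\xi_l$ into dyadic frequency shells, with $\xi_0$ containing the frequencies $|\omega|\le1$. Averaging over $|h|\le2^{-l}$ gives
$$(\mathbb E\|\xi_l\|^4)^{1/4}\le C2^{-3l/2},\qquad(\mathbb E\|\xi_l\|_{H^s}^4)^{1/4}\le C2^{dl/2}.\tag{13}$$

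*Proof of (11).* Choose $\ell$ with $2^\ell\le n^{1/d}<2^{\ell+1}$. Put $\bar\xi=\iota\sum_{l\le\ell}\xi_l$ and $R=\mathbb E(\xi-\bar\xi)\otimes(\xi-\bar\xi)$. By (13), $\operatorname{tr}R\le Cn^{-3/d}$. With superscripts denoting the independent copies, define
$$P=\frac1n\sum_i\bar\xi^i\otimes\bar\xi^i+R,\qquad Q=\mathbb EP\succeq\tfrac12\Gamma_k.$$
Replacing $(\hat\Gamma_k,\Gamma_k)$ with $(P,Q)$ costs $O(\sqrt{\operatorname{tr}R})$ in root-mean-square Wasserstein distance.

For symmetric $V$ of finite rank, we have $\langle\bar\xi,V\bar\xi\rangle=\langle\Xi,V\iota\rangle_{\mathrm{HS}}$ in the Hilbert–Schmidt inner product, where
$$\Xi=\sum_{l\le\ell}\iota\xi_l\otimes\Big(\xi_l+2\sum_{l'<l}\xi_{l'}\Big)\in L^2(B)\otimes H^s.$$
By (13) and $d\ge4$,
$$(\mathbb E\|\Xi\|_{\mathrm{HS}}^2)^{1/2}\le C\sum_{l\le\ell}2^{l(d-3)/2}\le C2^{\ell(d-3)/2}.$$
Also $\operatorname{tr}(QV^2)\ge c\|V\iota\|_{\mathrm{HS}}^2$. Lemma 14 therefore gives
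$$\mathbb E\,\mathbb W_2^2\big(\mathcal N(0,P),\mathcal N(0,Q)\big)\le C\,\mathbb E\Big\|\frac1n\sum_i(\Xi^i-\mathbb E\Xi)\Big\|_{\mathrm{HS}}^2\le\frac{C2^{\ell(d-3)}}n\le Cn^{-3/d}.$$
This proves (11). ∎
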